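# Best-Case Sample Error of Coefficient Regularization Based on Weak Correlation Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***With independent samples and a fixed regularization parameter, the sample error of least squares coefficient regularization has order $m^{-1/2}$. We ask whether weak correlation can improve this order. For strong mixing coefficients $\alpha_i\le ai^{-t}$, the answer changes exactly at $t=1/3$. If $t\ge 1/3$, no sampling sequence improves it, for any universal kernel, nonatomic input distribution and nonzero regression function. If $t<1/3$, strictly stationary sequences can improve it by a power of $m$, already for periodic Sobolev kernels. In the same kernel norm, Tikhonov regularization admits no improvement for any $t>0$.***

**Keywords:** Coefficient Regularization. Strong Mixing Condition. Sample Error. Matrix Rigidity.

## 1. Introduction and Main Results

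Learning theory usually treats dependence between samples as a cost, and the aim is to recover the rate of independent sampling. In numerical integration, suitably correlated points do better than independent ones. This paper asks whether a learning algorithm can have such a gain while its samples remain weakly correlated.

Let $X$ be a compact metric space and $\rho$ a probability distribution on $Z=X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $H_K$, and put $\kappa^2=\sup_xK(x,x)$. For a sample $z_i=(x_i,y_i)$, $1\le i\le m$, the coefficient regularization algorithm [1, 2] is

$$f_z=\sum_{j=1}^m\beta_{z,j}K_{x_j},\qquad \beta_z=\arg\min_{\beta\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^m\beta_jK(x_j,x_i)\Big)^2+\lambda m\sum_{j=1}^m\beta_j^2 .$$

This is the normalization of [1, Lemma 2]. Define

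$$Lf=\int_Xf(x)K_x\,d\rho_X,\qquad Tf=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}.$$

The estimator $f_z$, the Tikhonov estimator $g_z$, and their population versions are

$$f_z=(\lambda+T^2)^{-1}T\,\frac1m\sum_{i=1}^m y_iK_{x_i},\qquad f_\lambda=(\lambda+L^2)^{-1}L^2f_\rho,$$

$$g_z=(\lambda+T)^{-1}\frac1m\sum_{i=1}^m y_iK_{x_i},\qquad g_\lambda=(\lambda+L)^{-1}Lf_\rho .$$

For two $\sigma$-fields let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. Put

$$\alpha_i=\sup_k\alpha\big(\sigma(z_j:j\le k),\sigma(z_j:j\ge k+i)\big).$$

Let $\mathcal M(a,t)$ be the class of sequences in which every $z_i$ has law $\rho$ and $\alpha_i\le ai^{-t}$. Stationarity is not required.

Luo and Chang [1] bounded the sample error $f_z-f_\lambda$ on this class by means of

$$W=L(f_\rho-f_\lambda),\qquad V=T-L,\qquad U=\frac1m\sum_{i=1}^m(y_i-f_\lambda(x_i))K_{x_i}-W .$$

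Since $\lambda f_\lambda=LW$, their decomposition can be written as

$$(\lambda+T^2)(f_z-f_\lambda)=G,\qquad G:=LU+VW+VU. \tag{1.1}$$

Their result is an upper bound. So are the bounds for kernel and least squares methods in [3–6], which at best recover the independent rate. A minimax lower bound does not decide our question either, since it concerns the worst sequence in a class.

The closest earlier work known to us is Bradley's [7], on how quickly sums of a stationary strongly mixing sequence spread out when they are not tight after centring. However, the right side of (1.1) is not a sum over the sample. It contains the product $VU$, which is absent from the corresponding equation for $g_z$. This product changes the answer.

Throughout, $\lambda>0$ is fixed and we assume:

**(A)** $\rho_X$ is nonatomic with full support, $H_K$ is dense in $C(X)$, and $f_\rho\ne0$.

**Theorem 1.** *Let $a,t>0$ and $0<\eta<1$. There are $c>0$ and $m_0$ such that, for every sequence in $\mathcal M(a,t)$ and every $m\ge m_0$, each of the following holds with confidence $1-\eta$.*

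*(i) When $t\ge1/3$,* $\ \|f_z-f_\lambda\|_{\rho_X}\ge cm^{-1/2}$.

*(ii) For every $t>0$,* $\ \|g_z-g_\lambda\|_K\ge cm^{-1/2}$.

For the converse, take $X=\mathbb R/\mathbb Z$ with the Fourier basis $\chi_1=1$, $\chi_2=\sqrt2\cos2\pi x$, $\chi_3=\sqrt2\sin2\pi x,\dots$. Let

$$K(x,x')=\sum_{k\ge1}\mu_k\chi_k(x)\chi_k(x'),\qquad \mu_1=1,\quad \mu_k\asymp k^{-b},\quad b>1. \tag{1.2}$$

Let $x$ be uniform and $y=1+\varepsilon$, where $\varepsilon$ is an independent symmetric random sign. Then (A) holds.

**Theorem 2.** *In this model let $0<t<1/3$ and $a>0$. There is $c=c(t,b)>0$ with the following properties.*

*(i) For each $m$ one can choose a strictly stationary sequence in $\mathcal M(a,t)$ so that*

$$P\big(\|f_z-f_\lambda\|_K\le m^{-1/2-c}\big)\to1\qquad(m\to\infty). \tag{1.3}$$

*(ii) A single strictly stationary sequence in $\mathcal M(a,t)$ satisfies (1.3) along an infinite set of sample sizes.*

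Since $\|\cdot\|_{\rho_X}\le\kappa\|\cdot\|_K$, a gain is possible in this model, in either norm, **if and only if $t<1/3$**. The theorems concern the sample error at fixed $\lambda$, so they do not improve the rate for learning $f_\rho$. The sequences in Theorem 2 depend on $K$ and $\lambda$, and we do not optimize $c$.

The exponent $1/3$ arises as follows. An exceptional stretch of $\ell$ samples, occurring about once in $m$ steps, is compatible with the mixing condition when $\ell/m\ll\ell^{-t}$. It can move $U$ and $V$ by $\ell/m$, so $VU$ can exceed $m^{-1/2}$ when $\ell\gg m^{3/4}$.

The main difficulty is to make $VU$ cancel the fluctuation of all the other samples without violating the mixing condition. We encode that fluctuation in parities shared by successive stretches. Lindsey's lemma (see [8]) hides these parities from the $\alpha$ coefficient. The interpolation idea behind Alman and Williams' theorem that Hadamard matrices are not rigid [9] lets the product $VU$ recover them.

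## 2. Estimation of Sums

We use the covariance inequality of Dehling and Philipp [10]. If $\xi,\xi'$ are bounded variables in a separable Hilbert space, measurable with respect to $\mathcal A,\mathcal B$, then

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha(\mathcal A,\mathcal B)\|\xi\|_\infty\|\xi'\|_\infty , \tag{2.1}$$

with an absolute constant $C$. The first lemma is a standard martingale approximation.

**Lemma 1.** *Let $\xi$ be a bounded function from $Z$ to a separable Hilbert space. For every sequence in $\mathcal M(a,1/3)$,*

$$E\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-E\xi\Big\|\le C_a\|\xi\|_\infty m^{-1/4}.$$

**Proof:** Assume $E\xi=0$ and $\|\xi\|_\infty\le1$. Split the sample into blocks of length $q=\lceil m^{3/4}\rceil$, the last possibly shorter. Let $B_j$ be the block sums, and let $\mathcal F_j$ be generated by the first $j$ blocks.

By (2.1), $E\|B_j\|^2\le Cq^{5/3}$. The variables $B_j-E(B_j\mid\mathcal F_{j-2})$ with $j$ of one parity are orthogonal. Their total therefore has $L^2$ norm at most $C(mq^{2/3})^{1/2}\le Cm^{3/4}$.

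For $i$ in block $j$, apply (2.1) to $\xi(z_i)$ and the unit vector in the direction of $E(\xi(z_i)\mid\mathcal F_{j-2})$. This gives $E\|E(\xi(z_i)\mid\mathcal F_{j-2})\|\le Cq^{-1/3}$. These terms also total at most $Cm^{3/4}$. ∎

The second lemma is in the spirit of [7]. We need its constant to be independent of the dimension $N$. Here $|\cdot|$ is the Euclidean norm.

**Lemma 2.** *Let $a,t>0$ and $0<\eta<1$. Let $w$ be bounded on $Z$, and let $A\subset X$ satisfy $E[w(z)1_A(x)]\ne0$. There are $c,\epsilon_0,N_0,m_0>0$ with the following property. Partition $A$ into $N\ge N_0$ sets $A_j$ of equal measure, and let $u:Z\to\mathbb R^N$ satisfy*

$$E|u(z)-u^0(z)|\le\epsilon_0,\qquad u^0(z)=w(z)\big(1_{A_j}(x)\big)_{j\le N}.$$

*Then for every sequence in $\mathcal M(a,t)$, every $m\ge m_0$ and every $v\in\mathbb R^N$,*

$$P\Big(\Big|\sum_{i=1}^mu(z_i)-v\Big|\le c\sqrt m\Big)\le\eta .$$

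**Proof:** Put $\epsilon=\eta^2/(4e^2)$ and $\tau=t/(1+t)$. We will take $\epsilon_0\le1$, so $E|u|\le\|w\|_\infty+1$. For an interval $I$ let $S_I=\sum_{i\in I}u(z_i)$, and let $S_I'$ be an independent copy. For $\gamma\in\mathbb R^N$ define

$$\varphi_I(\theta)=Ee^{\mathrm i\theta\gamma\cdot S_I},\qquad D_I(\theta)=1-|\varphi_I(\theta)|^2 .$$

Averaging over a standard Gaussian $\gamma$ gives

$$E_\gamma D_I(\theta)=1-E\exp\big(-\theta^2|S_I-S_I'|^2/2\big). \tag{2.2}$$

*Joining intervals.* Let $I,I'$ be adjacent. Deleting up to $q$ terms at the end of $I$ gives

$$|\varphi_{I\cup I'}(\theta)-\varphi_I(\theta)\varphi_{I'}(\theta)|\le C\alpha_q+2q\theta E|\gamma\cdot u|.$$

For $0<\theta\le1$ and $q=\lceil\theta^{-1/(1+t)}\rceil$, the Gaussian average of the right side is at most $C\theta^\tau$. Also $D_I(\theta)\le B^2D_I(\theta/B)$ for integers $B\ge1$, because $1-\cos Bx\le B^2(1-\cos x)$.

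Hence, if $I$ consists of consecutive intervals $I_1,\dots,I_k$ and possibly one leftover interval,

$$D_I(\theta/B)\ge1-\exp\Big(-B^{-2}\sum_{l=1}^kD_{I_l}(\theta)\Big)-\mathrm{err}, \tag{2.3}$$

where $\mathrm{err}\ge0$ and $E_\gamma\mathrm{err}\le Ck\theta^\tau$. The constant depends only on $a,t,\|w\|_\infty$.

*The first scale.* Let $|I|=n$, and take $N_0=n^3$ and $\epsilon_0=1/n$. The coordinates of $S_I^0=\sum_Iu^0(z_i)$ add up to $\sum_Iw(z_i)1_A(x_i)$. By (2.1) and Chebyshev's inequality, this has modulus at least $n|E[w1_A]|/2$ with probability tending to one. At most $n$ coordinates are nonzero, so in that case $|S_I^0|\ge\sqrt n\,|E[w1_A]|/2$.

An independent copy of $S_I^0$ has disjoint support with probability at least $1-n^2/N$. Moreover $E|S_I-S_I^0|\le1$. Thus $P(|S_I-S_I'|\ge n^{1/3})\to1$, uniformly in all the choices. With $\theta_0=n^{-1/4}$ and $n$ large, (2.2) gives $E_\gamma D_I(\theta_0)\ge1-\epsilon$.

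*Larger scales.* Fix an integer $B\ge2$ with $B^{-\tau}\le1/2$. Put $k=B^2-1$, $\omega=k/B^2\in[3/4,1)$, and

$$n_j=k^jn,\qquad \theta_j=B^{-j}\theta_0,\qquad d_0=1,\qquad d_{j+1}=1-e^{-\omega d_j}.$$

Then $d_j\le\omega^j$ and $d_{j+1}\ge\omega d_j(1-d_j/2)$, so $d_j\ge c_B\omega^j$.

For $|I|=n_j$ put $h_I=\min\{D_I(\theta_j)/d_j,1\}$. If $|I|=n_{j+1}$, let $\bar h$ be the average of $h$ over its $k$ pieces of length $n_j$. Concavity gives $1-e^{-\omega d_j\bar h}\ge d_{j+1}\bar h$. By (2.3),

$$h_I\ge\bar h-\mathrm{err}/d_{j+1}.$$

The expected losses over all scales total at most $C\theta_0^\tau\sum_j(2/3)^j$. Fix $n$ so large that this is at most $\epsilon$. Then $E_\gamma h_I\ge1-2\epsilon$ at every scale.

*The whole sample.* Let $k_j=\lceil d_j^{-1}\log(1/\epsilon)\rceil$, and take the largest $j$ with $k_jn_j\le m$. Apply (2.3) to $k_j$ intervals of length $n_j$, with $1$ in place of $B$. For large $m$, concavity again gives

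$$E_\gamma D_{[1,m]}(\theta_j)\ge(1-\epsilon)(1-2\epsilon)-Ck_j\theta_j^\tau\ge1-4\epsilon .$$

By (2.2),

$$P(|S_{[1,m]}-v|\le1/\theta_j)^2\le P(|S_{[1,m]}-S'_{[1,m]}|\le2/\theta_j)\le4e^2\epsilon=\eta^2 .$$

Finally $m<k_{j+1}n_{j+1}\le CB^{2j}$, so $1/\theta_j\ge c\sqrt m$. ∎

## 3. Lower Estimates of Sample Errors

By (A), $L$ is injective on both $L^2_{\rho_X}$ and $H_K$. The span $\mathcal E$ of its eigenfunctions is dense in $H_K$, and hence in $C(X)$. Both $f_\rho-g_\lambda$ and $W$ are nonzero.

**Proof of Theorem 1(ii):** Put $w(z)=y-g_\lambda(x)$. Then

$$(\lambda+T)(g_z-g_\lambda)=\frac1m\sum_{i=1}^mw(z_i)K_{x_i}-E[w(z)K_x].$$

Choose $A$ with $E[w1_A]\ne0$, and fix a partition as in Lemma 2. Choose $\phi_j\in H_K$ so close to $1_{A_j}$ in $L^1$ that the lemma applies to $u=(w\phi_j)_j$. The result follows from

$$\Big|\frac1m\sum_iu(z_i)-Eu\Big|\le(\lambda+\kappa^2)\Big(\sum_j\|\phi_j\|_K^2\Big)^{1/2}\|g_z-g_\lambda\|_K.\qquad∎$$

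At $t=1/3$, the product $VU$ can have the same order as the lower bound in Lemma 2. The next proof shows that, if the sample error were small, this product would be negligible when tested on a fine partition.

**Proof of Theorem 1(i):** It suffices to treat $t=1/3$. Write $\Delta=f_z-f_\lambda$, and suppose the assertion fails. Along some $m\to\infty$ there are then sequences in $\mathcal M(a,1/3)$ and events of probability at least $\eta$ on which $\|\Delta\|_{\rho_X}=o(m^{-1/2})$ uniformly.

Condition on these events. Lemma 1 remains valid with its constant divided by $\eta$, where centring is still with respect to $\rho$. Apply it in $H_K$ and in the Hilbert–Schmidt operators, and use (1.1). This gives

$$\|U\|_K,\ \|V\|,\ \|\Delta\|_K=O_P(m^{-1/4}).$$

*Step 1.* Let $P_k$ project onto the first $k$ eigenfunctions. Since $\{K_x:x\in X\}$ is compact, $\epsilon_k=\sup_x\|(I-P_k)K_x\|_K\to0$. We have

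$$E\|V(I-P_k)\|\le C\epsilon_km^{-1/4},\qquad \|P_k\Delta\|_K\le C_k\|\Delta\|_{\rho_X}.$$

Letting first $m$ and then $k$ tend to infinity gives $\|V\Delta\|_K=o_P(m^{-1/2})$. Also $\|L\Delta\|_K\le\kappa\|\Delta\|_{\rho_X}$, so $\|T^2\Delta\|_K=o_P(m^{-1/2})$.

For $\phi\in\mathcal E$ we have $\langle\Delta,\phi\rangle_K=\langle\Delta,L^{-1}\phi\rangle_{\rho_X}$. Therefore (1.1) yields

$$\langle LU+VW,\phi\rangle_K=-\langle U,V\phi\rangle_K+o_P(m^{-1/2}),\qquad\phi\in\mathcal E. \tag{3.1}$$

*Step 2.* Write $\nu(f)=\frac1m\sum_if(x_i)-\int f\,d\rho_X$, and extend $V$ to $C(X)$ by $Vf=\nu(fK_\cdot)$. By (3.1), every $\psi\in\mathcal E$ satisfies

$$\nu(W\psi)+\int U\psi\,d\rho_X=o_P(m^{-1/4}).$$

By Lemma 1, the left side has expected norm at most $C\|\psi\|_\infty m^{-1/4}$, also for $H_K$-valued $\psi$. Uniform approximation therefore extends the relation to all continuous $H_K$-valued functions. Applying it to $x\mapsto\psi(x)K_x$ gives

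$$\|V(W\psi)\|_K\le\kappa^2\|\psi\|_{L^1}\|U\|_K+o_P(m^{-1/4}),\qquad\psi\in C(X). \tag{3.2}$$

*Step 3.* Choose $w_0>0$ so that $A=\{|W|\ge w_0\}$ has positive measure. Take the constants of Lemma 2 for this $A$, for $w=1$ and for $\eta/2$. Partition $A$ into $N\ge N_0$ sets of equal measure. Choose $\psi_j\in C(X)$ and $\phi_j\in\mathcal E$ with

$$\|\psi_j-W^{-2}1_{A_j}\|_{L^1}\le N^{-2},\qquad\|\phi_j-W\psi_j\|_\infty\le N^{-2}.$$

Define

$$u_j(z)=W(x)\phi_j(x)+(y-f_\lambda(x))L\phi_j(x).$$

Both $\|\psi_j\|_{L^1}$ and $\|L\phi_j\|_\infty$ are at most $C/N$. Thus $\int|u-u^0|\,d\rho\le CN^{-1/2}$, and Lemma 2 applies when $N$ is large.

The $j$th coordinate of $\frac1m\sum_iu(z_i)-\int u\,d\rho$ is $\langle LU+VW,\phi_j\rangle_K$. By (3.1) and (3.2), this vector has norm at most

$$CN^{-1/2}\|U\|_K^2+\|U\|_K\sum_{j=1}^N\|V(\phi_j-W\psi_j)\|_K+o_P(m^{-1/2}).$$

The sum over $j$ has expectation at most $CN^{-1}m^{-1/4}$. So for large $m$, with conditional probability at least $3/4$, the norm is at most $C'N^{-1/2}m^{-1/2}$, where $C'$ does not depend on $N$.

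Fix $N$ with $C'N^{-1/2}<c$. The event just described has unconditional probability at least $3\eta/4$, while Lemma 2 bounds its probability by $\eta/2$. This is a contradiction. ∎

## 4. The Faster Rates

We now work in the model (1.2). With $r=\lambda/(1+\lambda)$ we have $W=r$ and $y-f_\lambda=r+\varepsilon$.

For $v\in\{0,1\}^n$ and $S\subset\{1,\dots,n\}$ put $v_S=\prod_{i\in S}v_i$. The next lemma is the interpolation step of [9], with a bound on the coefficients.

**Lemma 3.** *Let $d$ be even with $2\le d\le n/2$. There are real numbers $c_0,\dots,c_d$ with $|c_i|\le(8en/d)^d$ such that*

$$\sum_{|S|\le d}c_{|S|}v_Sv'_S=(v\cdot v'\bmod2)\qquad\text{whenever }|v\cdot v'-n/4|\le d/2 .$$

**Proof:** Let $k_0=\lceil n/4-d/2\rceil$. Let $\Pi$, of degree at most $d$, interpolate $k\bmod2$ at $k_0,\dots,k_0+d$. For integers $0\le x\le d$, Newton's formula gives

$$|\Pi(x)|\le\sum_{i\le d}2^i\Big|\binom{x-k_0}{i}\Big|\le2^d\sum_{i\le d}\binom{2n}{i}\le(4en/d)^d .$$

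Write $\Pi(x)=\sum_{i\le d}c_i\binom xi$. Then $c_i$ is the $i$th difference of $\Pi$ at $0$, which gives the stated bound. Finally, $\binom{v\cdot v'}{i}=\sum_{|S|=i}v_Sv'_S$. ∎

**Lemma 4.** *Let $0<t<1/3$. There is $c=c(t,b)>0$ with the following property. Let $(z_i^0)_{i\in\mathbb Z}$ be strictly stationary, with marginal $\rho$ and summable mixing coefficients $\alpha_i^0$. For each large $m$ there is a sequence $(z_i)$, jointly stationary with it and also having marginal $\rho$ and summable mixing coefficients, such that as $m\to\infty$,*

$$P(z_0\ne z_0^0)\to0,\qquad\sup_ii^t(\alpha_i-\alpha_i^0)_+\to0,\qquad\|f_z-f_\lambda\|_K=O_P(m^{-1/2-2c}).$$

**Proof:** Fix $\gamma$ with $3/4<\gamma<1/(1+t)$. Put

$$\ell=\lceil m^\gamma\rceil,\quad\delta=m^{-2c},\quad\omega=\delta^{-2}/m,\quad Q=\lceil\delta^{-5}\rceil,\quad n=\lceil2\log_2m\rceil .$$

Call a deterministic quantity *mild* if it is at most $m^{\epsilon(c)}$ for large $m$, where $\epsilon(c)\to0$ as $c\to0$ with $b$ fixed. Products and fixed powers of mild quantities are mild. Finitely many times below, we need a mild quantity times a fixed negative power of $m$ to tend to zero. We choose $c$ small enough for all these uses.

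*Step 1: marks and messages.* Attach the following variables to each integer $s$, independently of each other and of $z^0$:

- a *mark*, present with probability $\omega$;
- a *reset*, present with probability $m^{-2}$;
- a *label*, uniform on $\{1,\dots,Q\}$;
- a multiplier $\tau_s$, equal to $1$ with probability $1-\delta^3$ and to $1-\delta^{-3}$ otherwise, so that $E\tau_s=0$;
- an auxiliary uniform variable.

Let $U_0,V_0$ be the values of $U,V$ for $z_1^0,\dots,z_m^0$. Let $\vartheta_k(z)$ be $\chi_k(x)\big(1+\mu_k(r+\varepsilon)/r\big)$ minus its mean, and put $\theta_k(I)=m^{-1/2}\sum_{i\in I}\vartheta_k(z_i^0)$. Then

$$LU_0+V_0W=rm^{-1/2}\sum_k\theta_k([1,m])L\chi_k .$$

The $L\chi_k$ are orthogonal in $H_K$, with squared norms $\mu_k$. By (2.1) and summability, $E\theta_k(I)^2\le C|I|/m$ uniformly in $k$.

Choose a mild integer $k_1\ge1/\delta$ with $\sum_{k>k_1}\mu_k\le\delta^2$. Let the list $\phi_1,\dots,\phi_R$ contain each of the functions $\pm\delta^3\chi_k$, $k\le k_1$, exactly $\lceil k_1\delta^{-3}\rceil$ times. Then $R$ is mild.

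Let $I=[s,s')$ be an interval between consecutive marks. If $|\theta_k(I)|\le k_1$ for all $k\le k_1$, round these numbers toward zero to multiples $\tilde\theta_k(I)$ of $\delta^3$. By a fixed rule, choose bits $\zeta_j(I)\in\{0,1\}$ with

$$\sum_{j\le R}\zeta_j(I)\phi_j=\sum_{k\le k_1}\tilde\theta_k(I)\chi_k .$$

Otherwise set all the bits to zero. Let $\Phi=\sum_I\sum_j\zeta_j(I)\phi_j$, where $I$ runs over the intervals with both marks in $[1,m]$. We claim that in $H_K$,

$$LU_0+V_0W=rm^{-1/2}L\Phi+O_P(\delta m^{-1/2}). \tag{4.1}$$

To see this, condition on the marks. By Chebyshev's inequality, the size restriction fails for one of these intervals with probability at most $C/k_1$. After multiplication by $\sqrt m$, three errors remain:

- The frequencies $k>k_1$ contribute $O_P(\delta)$.
- The two end pieces have expected total length at most $2/\omega=2\delta^2m$, and contribute $O_P(\delta)$.
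- Rounding contributes $O(\delta^3)$ for each of $O_P(\delta^{-2})$ intervals.

This proves (4.1).

*Step 2: hiding the messages.* Let $\Omega=\{0,1\}^n\setminus\{0\}$. For $\zeta\in\{0,1\}$, let the transition matrix $P_\zeta$ send $v\in\Omega$ to a uniform element of $\{v'\in\Omega:v\cdot v'\equiv\zeta\pmod 2\}$. Thus

$$P_\zeta(v,v')=\frac{1+(-1)^{\zeta+v\cdot v'}}{2^n-2+2\zeta}.$$

This matrix is symmetric and stochastic. The Hadamard matrix $\big((-1)^{v\cdot v'}\big)$ has norm $2^{n/2}$. Hence, on functions of mean zero,

$$\|P_\zeta\|\le2^{1-n/2}\le2/m. \tag{4.2}$$

For each two-element set $J$ of labels and each $j\le R$, attach a vector $v(s,J,j)\in\Omega$ to every mark $s$ whose label lies in $J$. Given the variables of Step 1 and $z^0$, these vectors form independent Markov chains, one for each $(J,j)$, with uniform marginals. Between successive marks $s<s'$ of a chain, the transition is:

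- an independent uniform draw, if there is a reset in $[s,s')$;
- otherwise $P_{\zeta_j([s,s'))}$, if no mark of any label lies strictly between them;
- otherwise $P_0$.

*Step 3: the new sample.* Take $d=2\lceil\sqrt{n\log(QR)}\rceil$ in Lemma 3. Since $d/n=O(\sqrt c)$, both $\max_i|c_i|$ and the number of sets $S$ with $|S|\le d$ are mild. Number the triples $(J,j,S)$ consecutively by positive integers $\iota(J,j,S)$.

For a mark $s$ and an integer $\Lambda$ to be chosen, define

$$p_s(x)=m^{-1/4}\sum_{J\ni\mathrm{label}(s)}\ \sum_{j\le R}\ \sum_{|S|\le d}v(s,J,j)_S\;h_{s,J,j,S}(x)\cos\big(2\pi\Lambda\,\iota(J,j,S)\,x\big).$$

Here $h_{s,J,j,S}=c_{|S|}$ if the label of $s$ is the smaller element of $J$, and $h_{s,J,j,S}=\phi_j$ otherwise. The sum of the norms $\|h_{s,J,j,S}\|_\infty$ has a mild bound $H$ that does not depend on $\Lambda$. Take the mild integer $\Lambda=2k_1+\lceil(Q^2H^2/\delta)^2\rceil$. Then $\int p_s\,dx=0$. Put

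$$q_s=r\big(L^{-1}(p_s^2-p_s)-p_s\big).$$

Both functions are trigonometric polynomials of mild degree. By (1.2), their sup norms are at most a mild multiple of $m^{-1/4}$. Since $\gamma>3/4$, for large $m$ the function

$$1+\tau_s\frac m\ell\big(p_s(x)+\varepsilon q_s(x)\big) \tag{4.3}$$

is a probability density with respect to $\rho$.

If $(i-\ell,i]$ contains no mark, put $z_i=z_i^0$. Otherwise let $s$ be its latest mark, and draw $z_i$ from (4.3) using the auxiliary variable at $i$.

The construction commutes with the shift, so it is stationary. The multiplier $\tau_s$ has mean zero and is independent of the marks and of $p_s,q_s$, so $z_i$ has law $\rho$. Also $P(z_0\ne z_0^0)\le\ell\omega\to0$.

*Step 4: the mixing coefficients.* Let $\mathcal L$ be generated by all variables attached to times at most $0$, including $z^0$ and the vectors. Define $\mathcal R_g$ in the same way for times at least $g$. We claim that

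$$\alpha(\mathcal L,\mathcal R_g)\le\alpha_g^0+m^{-1}(1-m^{-2})^g. \tag{4.4}$$

Let $\mathcal G$ be generated by $z^0$ and the variables of Step 1. Take $A\in\mathcal L$ and $B\in\mathcal R_g$. The chains have uniform marginals, and each transition is determined by the variables between its two marks. Therefore $P(A\mid\mathcal G)$ depends only on times at most $0$, and $P(B\mid\mathcal G)$ only on times at least $g$. Both lie in $[0,1]$. Integrating out the independent variables shows that their covariance is at most $\alpha_g^0$ in modulus.

Given $\mathcal G$, the two sides interact only through the last vector of each chain up to time $0$ and its first vector from time $g$ on. The transition between these two tuples is a tensor product of doubly stochastic matrices. By (4.2), each factor has norm at most $2/m$ on functions of mean zero, and hence so does the tensor product. Thus

$$|\operatorname{Cov}(1_A,1_B\mid\mathcal G)|\le1/m .$$

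This conditional covariance vanishes if $[0,g)$ contains a reset, which proves (4.4).

Each $z_i$ is determined by the variables in $(i-\ell,i]$. Hence

$$\alpha_g\le\alpha(\mathcal L,\mathcal R_g)+2\ell\omega\quad(g<2\ell),\qquad\alpha_g\le\alpha(\mathcal L,\mathcal R_{g-\ell})\quad(g\ge2\ell).$$

The first bound holds because the samples from time $g$ on are determined by $\mathcal R_g$ unless $(g-\ell,g)$ contains a mark.

Now $\ell^{1+t}\omega\to0$, because $\gamma(1+t)<1$. Summability and monotonicity give $\alpha_g^0=o(1/g)$. Finally,

$$\sup_gg^tm^{-1}(1-m^{-2})^{g/2}\le Cm^{2t-1}\to0 .$$

These estimates show that $(\alpha_g)$ is summable and that $\sup_gg^t(\alpha_g-\alpha_g^0)_+\to0$.

*Step 5: recovering the messages.* With probability tending to one, all of the following hold:

- every mark in $(1-\ell,m]$ lies in $[1,m-\ell]$;
- these marks are at least $\ell$ apart and have distinct labels;
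- their multipliers equal $1$;
- $[1,m]$ contains no reset.

Indeed, the failure probability is $O(\ell\omega+m\ell\omega^2+m^2\omega^2/Q+m\omega\delta^3+1/m)$. We work on this event, where there are at most $Q$ marks in $[1,m]$.

Take two such marks $s<s'$, and let $J$ be the set of their labels. They are successive marks in the chains $(J,j)$. So $v(s,J,j)\cdot v(s',J,j)$ has parity $\zeta_j([s,s'))$ if they are consecutive marks, and parity zero otherwise.

Given $\mathcal G$, this pair of vectors has density at most $3$ with respect to the uniform law on $\{0,1\}^{2n}$. By Hoeffding's inequality, it violates the condition of Lemma 3 with probability at most $6e^{-d^2/(2n)}\le6(QR)^{-2}$. There are at most $Q^2R$ such pairs, so we may assume that none does.

The cosines common to $p_s$ and $p_{s'}$ are exactly those indexed by this $J$. Expanding the products and using Lemma 3 gives

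$$2\sum_{s<s'}p_sp_{s'}=m^{-1/2}(\Phi+\Psi), \tag{4.5}$$

where $\Psi$ contains only frequencies at least $\Lambda/2$ and $\|\Psi\|_\infty\le Q^2H^2$. By the choice of $\Lambda$,

$$\|L\Psi\|_K\le C\Lambda^{-b/2}Q^2H^2\le C\delta. \tag{4.6}$$

*Step 6: cancellation.* Put $p=\sum_sp_s$, $q=\sum_sq_s$ and $F=\sum_sp_s^2$, summing over the marks in $[1,m]$. Both $U$ and $V$ are linear in the centred empirical measure. We can therefore write

$$U=U_0+U_1+U_2,\qquad V=V_0+V_1+V_2 .$$

Here $U_1,V_1$ correspond to the signed measure $(p+\varepsilon q)\rho$ produced by (4.3). The terms $U_2,V_2$ consist of the conditionally centred new draws, minus the centred old samples that they replace.

The expected number of replaced samples is at most $m\ell\omega\le\delta^2m$. Conditional independence of the new draws, and (2.1) for the old samples, give

$$\|U_2\|_K+\|V_2\|=O_P(\delta m^{-1/2}),\qquad\|U_0\|_K+\|V_0\|=O_P(m^{-1/2}).$$

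Direct integration gives

$$V_1f=L(pf),\qquad U_1=L(rp+q)=r(F-p).$$

Their norms are at most mild multiples of $m^{-1/4}$. Hence $VU-V_1U_1=O_P(\delta m^{-1/2})$. Furthermore,

$$LU_1+V_1W+V_1U_1=rL(F-p^2+pF)=-rL\Big(2\sum_{s<s'}p_sp_{s'}\Big)+rL(pF).$$

The last term has norm at most a mild multiple of $m^{-3/4}$. By (4.5) and (4.6),

$$LU_1+V_1W+V_1U_1=-rm^{-1/2}L\Phi+O(\delta m^{-1/2}).$$

This cancels the main term of (4.1), so $\|G\|_K=O_P(\delta m^{-1/2})$. By (1.1), $\|f_z-f_\lambda\|_K\le\|G\|_K/\lambda$, which completes the proof. ∎

**Proof of Theorem 2:** Part (i) is Lemma 4 applied to an independent sequence $z^0$.

For (ii), start from the same $z^0$ and put $m_0=1$. Obtain $z^k$ from $z^{k-1}$ by Lemma 4, taking $m_k>m_{k-1}$ so large that

$$P(z_0^k\ne z_0^{k-1})\le2^{-k}/m_{k-1},\qquad\alpha_i^k\le\alpha_i^{k-1}+2^{-k}ai^{-t}\quad(i\ge1),$$

and so that the first $m_k$ terms of $z^k$ give sample error at most $m_k^{-1/2-c}$ with probability at least $1-2^{-k}$.

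By the Borel–Cantelli lemma, each coordinate changes only finitely often. The limit sequence is strictly stationary with marginal $\rho$. The finite-dimensional laws converge in total variation, so the limit inherits the bound $\alpha_i\le ai^{-t}$. Its first $m_k$ terms differ from those of $z^k$ with probability at most

$$m_k\sum_{j>k}2^{-j}/m_{j-1}\le2^{-k}.$$

Hence (1.3) holds along $(m_k)$. ∎
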